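# Strong convergence with arbitrary resolvent parameters for continuous monotone equilibrium problems on sets with nonempty intrinsic core

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a closed convex subset of a uniformly convex and uniformly smooth Banach space. We seek a common solution, assumed to exist, of a monotone generalized equilibrium problem, a variational inequality with a monotone demicontinuous operator, and the fixed point problem of a relatively nonexpansive mapping. Hybrid projection methods usually require the parameters of the equilibrium resolvent to stay away from zero. We give a hybrid method that converges strongly for *every* prescribed sequence of positive parameters, however fast it tends to zero, provided that $K$ has nonempty intrinsic core and the bifunction is continuous. If $K$ has nonempty relative interior, the usual semicontinuity conditions suffice. The condition on the core is exact. If the core is empty, there is a parameter sequence for which no deterministic method that sees the problem only through its resolvents converges, even weakly, to a solution of every solvable continuous convex minimization problem on $K$.

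**Keywords:** generalized equilibrium problem; variational inequality; relatively nonexpansive mapping; summable resolvent parameters; intrinsic core

## 1 Introduction

Throughout, $X$ is a uniformly convex and uniformly smooth real Banach space, $J:X\to X^*$ is its normalized duality mapping, and $K\subset X$ is nonempty, closed and convex. Given $G,\xi:K\times K\to\mathbf R$, the generalized equilibrium problem (GEP) asks for $u\in K$ with

$$\Theta(u,z):=G(u,z)+\xi(z,u)-\xi(u,u)\ge0\quad\text{for all }z\in K.\tag{1.1}$$

The case $\xi=0$ is the problem of Blum and Oettli [2]. Given $S:K\to X^*$, the variational inequality problem (VIP) asks for $u\in K$ with

$$\langle z-u,Su\rangle\ge0\quad\text{for all }z\in K.\tag{1.2}$$

For a mapping $T:K\to K$ with fixed point set $\operatorname{Fix}(T)$, we put

$$\Gamma=\operatorname{Sol(GEP)}\cap\operatorname{Sol(VIP)}\cap\operatorname{Fix}(T).$$

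Iterative methods commonly treat (1.1) through its resolvent $\Upsilon_t$, which is called with parameters $t_0,t_1,\dots>0$.

The hybrid projection method goes back to Haugazeau [3], and Solodov and Svaiter [4] applied it to resolvents. In 2009, Takahashi and Zembayashi [5] used it for equilibrium problems and relatively nonexpansive mappings. In 2015, Nakajo [6] combined it with a gradient projection step. In 2017, Farid *et al.* [1] joined these two schemes to approximate a point of $\Gamma$ when $X$ is 2-uniformly convex and $S$ is inverse strongly monotone.

Theorem 3.1 of [1] is stated for arbitrary $t_n>0$, but its proof uses $\liminf t_n>0$. The scheme does need a restriction. Take $X=K=\mathbf R$, $S=0$, $T=I$, $\xi=0$, $G(u,z)=u(z-u)$ and $x_0=1$. The scheme becomes

$$u_n=\frac{x_n}{1+t_n},\qquad x_{n+1}=\frac{x_n+u_n}2 .$$

If $\sum t_k<\infty$, then $x_n\ge\exp(-\sum t_k)>0$ for all $n$, although $\Gamma=\{0\}$.

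A positive lower bound on the parameters is still assumed in the recent hybrid methods of Combettes [7, Theorem 5.3] and Uba [8, 9]. The classical results that let the parameters vanish, in Hilbert spaces, limit how fast they do so. Brézis and Lions [10] proved weak convergence of the proximal point method when $\sum t_k^2=\infty$, and for convex minimization when $\sum t_k=\infty$. Güler [11] obtained convergence of function values when $\sum\sqrt{t_k}=\infty$. Thresholds for vanishing parameters in a viscosity iteration are studied in [12], and finite-horizon lower bounds for prescribed proximal steps are given in [13].

We determine on which sets $K$ the parameters can be left entirely unrestricted for continuous monotone bifunctions. The answer involves the *intrinsic core*, or algebraic relative interior,

$$\operatorname{icr}K=\{a\in K:\text{ for each }z\in K\text{ there is }\delta>0\text{ with }a+\delta(a-z)\in K\}.$$

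It contains every relative interior point and every centre of symmetry of $K$. Thus it is nonempty for order intervals in $L^p$, although these usually have no interior.

* Theorem 3.1 gives a hybrid method that converges strongly for every positive sequence $\{t_k\}$ when $\operatorname{icr}K\ne\emptyset$ and $\Theta$ is continuous. If $K$ has nonempty relative interior, the hypotheses of [1] on $G$ and $\xi$ suffice. The theorem also covers the case $\liminf t_k>0$ for every $K$. It requires neither 2-uniform convexity nor inverse strong monotonicity.
* Theorem 3.2 shows that on every closed convex set with empty intrinsic core, some positive sequence $\{t_k\}$ defeats all deterministic resolvent methods.

The inner loop of our method adapts the proximal cutting plane (bundle) idea; see Kiwiel [14] and, for monotone operators, Burachik, Sagastizábal and Svaiter [15]. The proof of Theorem 3.2 uses the resisting oracle technique of Nemirovsky and Yudin [16].

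## 2 Preliminaries

The mapping $J$ is a monotone bijection and is uniformly continuous on bounded sets. The functional $\phi(z,y)=\|z\|^2-2\langle z,Jy\rangle+\|y\|^2$ satisfies

$$\phi(z,y)=\phi(z,u)+\phi(u,y)+2\langle u-z,Jy-Ju\rangle,\tag{2.1}$$

$$(\|z\|-\|y\|)^2\le\phi(z,y)\le(\|z\|+\|y\|)^2,\qquad \phi(z,y)+\phi(y,z)=2\langle z-y,Jz-Jy\rangle.\tag{2.2}$$

For a nonempty closed convex set $C$, the generalized projection $\Pi_Cy$ is the unique minimizer of $\phi(\cdot,y)$ on $C$.

The mapping $T$ is *relatively nonexpansive* if it has the following three properties: $\operatorname{Fix}(T)\neq\emptyset$; $\phi(p,Tz)\le\phi(p,z)$ for $p\in\operatorname{Fix}(T)$ and $z\in K$; and $z_n\rightharpoonup p$, $z_n-Tz_n\to0$ imply $p\in\operatorname{Fix}(T)$. The mapping $S$ is *monotone* if $\langle u-z,Su-Sz\rangle\ge0$ on $K\times K$, and *demicontinuous* if $z_n\to z$ implies $Sz_n\rightharpoonup Sz$. We write $\operatorname{ri}K$ for the interior of $K$ in its closed affine hull.

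**Lemma 2.1** ([17, 18]). *A point $u\in C$ equals $\Pi_Cy$ if and only if $\langle u-z,Jy-Ju\rangle\ge0$ for all $z\in C$. In that case $\phi(z,u)+\phi(u,y)\le\phi(z,y)$ for all $z\in C$.*

**Lemma 2.2** ([18]). *If $\phi(u_n,w_n)\to0$ and one of the two sequences is bounded, then $\|u_n-w_n\|\to0$.*

**Lemma 2.3** ([19]). *The fixed point set of a relatively nonexpansive mapping is closed and convex.*

**Assumption 2.1.** The bifunction $F:K\times K\to\mathbf R$ satisfies, for all $u,w,z\in K$:

1. $F(u,u)=0$;
2. $F(u,z)+F(z,u)\le0$;
3. $\limsup_{s\downarrow0}F(u+s(w-u),z)\le F(u,z)$;
4. $F(u,\cdot)$ is convex and lower semicontinuous.

**Remark 2.1.** In [1], $G$ satisfies conditions 1, 2 and 4 and is weakly upper semicontinuous in its first variable. The bifunction $\xi$ is weakly continuous, convex in its first variable, and satisfies $\xi(u,u)-\xi(u,z)+\xi(z,z)-\xi(z,u)\ge0$. These hypotheses imply Assumption 2.1 for $F=\Theta$. The assumption also holds for $F(u,z)=\langle z-u,Su\rangle$ when $S$ is monotone and demicontinuous.

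**Lemma 2.4** ([2, 5]). *Let $F$ satisfy Assumption 2.1.*

(i) *For $t>0$ and $y\in X$ there is exactly one $u\in K$ such that $tF(u,z)+\langle z-u,Ju-Jy\rangle\ge0$ for all $z\in K$.*

(ii) *A point $p\in K$ satisfies $F(p,z)\ge0$ for all $z\in K$ if and only if $F(z,p)\le0$ for all $z\in K$. The set of such points is closed and convex.*

For $F=\Theta$, the point in (i) is denoted by $\Upsilon_ty$.

We need two facts about the intrinsic core. The first follows from a standard convex series argument.

**Lemma 2.5.** *If $a\in\operatorname{icr}K$ and $B\subset K$ is bounded, then there is $\delta>0$ such that $a+\delta(a-z)\in K$ for all $z\in B$.*

*Proof.* We may assume $a=0$. If the assertion fails, there are $z_m\in B$, $m\ge1$, with $-4^{-m}z_m\notin K$. The point $z=\sum_m2^{-m}z_m$ lies in $K$, so $-\delta z\in K$ for some $\delta>0$. Write $z=2^{-m}z_m+(1-2^{-m})z_m'$ with $z_m'\in K$. Then

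$$-\frac{\delta2^{-m}}{1+\delta}z_m=\frac1{1+\delta}(-\delta z)+\frac{\delta(1-2^{-m})}{1+\delta}z_m'$$

is a convex combination of $-\delta z$, $z_m'$ and $0$. Hence $-4^{-m}z_m\in K$ for large $m$, a contradiction. □

**Lemma 2.6.** *Suppose that $\operatorname{icr}K=\emptyset$. Let $B$ and $B'$ be the intersections of $K$ with concentric closed balls of radii $R<R'$. For all $\varepsilon,N>0$ there is $L>0$ with the following property. For each $w\in B$ there are $z\in B'$ and an $L$-Lipschitz affine function $\rho:X\to\mathbf R$ such that*

$$\rho\ge0\ \text{ on }K,\qquad\rho(w)=\varepsilon,\qquad\rho(z)\ge N.$$

*Proof.* Put $\kappa=\varepsilon/N$. We claim that there is $\delta>0$ such that every $w\in B$ admits $z\in B'$ with $\operatorname{dist}(w+\kappa(w-z),K)\ge\delta$.

Otherwise there are $w_m\in B$ with $\sup_{z\in B'}\operatorname{dist}(w_m+\kappa(w_m-z),K)\to0$. A weak cluster point $w\in B$ then satisfies $w+\kappa(w-z)\in K$ for all $z\in B'$. For any $z'\in K$ we have $w+\theta(z'-w)\in B'$ for small $\theta>0$, and so $w+\kappa\theta(w-z')\in K$. This gives $w\in\operatorname{icr}K$, which is impossible.

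Given $w$, take $z$ as in the claim. By separation there is a unit vector $e\in X^*$ such that $\rho_0(\cdot)=\langle\,\cdot-w-\kappa(w-z),e\rangle\ge\delta$ on $K$. We have $\rho_0(z)=(1+1/\kappa)\rho_0(w)$. Thus $\rho=\varepsilon\rho_0/\rho_0(w)$ has the required properties with $L=\varepsilon/\delta$. □

We now describe the inner loop. For the rest of this section, $\Theta$ satisfies Assumption 2.1 and $S$ is monotone and demicontinuous. Fix $a\in K$ and a positive sequence $\{t_k\}$. We use two rules that assign a pair $(u,v)\in K\times X^*$ to a point $y\in K$.

* **Rule E.** $u=\Upsilon_ty$ and $v=(Jy-Ju)/t$, where $t$ is the first term of $\{t_k\}$ not yet used. The associated bifunction is $F=\Theta$.
* **Rule V.** $u=y$ and $v=Sy$. The associated bifunction is $F(u,z)=\langle z-u,Su\rangle$.

Under either rule, every $z\in K$ satisfies

$$\langle z-u,v\rangle\le F(u,z)\le-F(z,u),\tag{2.3}$$

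$$\langle z-u,v\rangle\le0\ \Longrightarrow\ \phi(z,u)\le\phi(z,y).\tag{2.4}$$

For Rule E, the implication (2.4) follows from (2.1).

**Procedure 2.1.** The input is one of the two rules, a centre $c\in K$ and a tolerance $\eta\in(0,1)$. Put $K_\eta=(1-\eta)K+\eta a\subset K$ and $y_0=\Pi_{K_\eta}c$. For $j=0,1,\dots$, apply the rule to $y_j$ to obtain $(u_j,v_j)$, and set

$$M_j(z)=\phi(z,c)+\max_{0\le i\le j}\big\{2\langle z-u_i,v_i\rangle-\phi(y_i,c)\big\},\qquad y_{j+1}=\operatorname*{argmin}_{z\in K_\eta}M_j(z).$$

Stop as soon as $M_j(y_{j+1})\ge-\eta$, and return

$$H=\{z\in K:\langle z-u_i,v_i\rangle\le0\text{ for }0\le i\le j\}.$$

The minimizer exists and is unique, because $M_j$ is continuous, coercive and strictly convex. Under Rule V, the point $y_1=\Pi_{K_\eta}J^{-1}(Jc-Sy_0)$ is a gradient projection step. By (2.3), the set $H$ contains every solution of the associated problem.

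We shall assume one of the following conditions.

* **(C1)** $a\in\operatorname{icr}K$, and $\limsup\Theta(u_j,w_j)\le0$ whenever two sequences $\{u_j\},\{w_j\}\subset K$ converge in norm to the same point. The second requirement holds if $\Theta$ is norm continuous on $K\times K$.
* **(C2)** $a\in\operatorname{ri}K$.
* **(C3)** $X$ is a Hilbert space, and each point of $K$ has a neighbourhood $U$ and a constant $L$ such that $\Theta(u,z)\le L\|u-z\|$ for $u,z\in U\cap K$.
* **(C4)** $\sum_kt_k=\infty$.

Our subject is (C1)–(C3), which place no restriction on $\{t_k\}$. Condition (C4) comes out of the same proof and is listed so that the usual case $\liminf t_k>0$ is covered for every $K$.

**Theorem 2.1.** *Procedure 2.1 stops after finitely many steps under Rule V. It does so under Rule E if one of* (C1)–(C4) *holds.*

*Proof.* Suppose that it never stops. The numbers $m_j=M_j(y_{j+1})$ are then nondecreasing and smaller than $-\eta$.

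We first show that $\{y_j\}$ converges. The function $N_j=M_j-\phi(\cdot,y_{j+1})$ is convex, because $\phi(\cdot,c)-\phi(\cdot,y_{j+1})$ is affine. For $z\in K_\eta$ and $\theta\downarrow0$, (2.2) and the continuity of $J$ give

$$m_j\le M_j\big(y_{j+1}+\theta(z-y_{j+1})\big)\le(1-\theta)m_j+\theta N_j(z)+o(\theta).$$

Hence $N_j(z)\ge m_j$. Since $M_j\le M_l$ for $l>j$, we obtain

$$\phi(y_{l+1},y_{j+1})\le m_l-m_j\qquad(l>j).$$

So $\{y_j\}$ is bounded and $\sum_j\phi(y_{j+1},y_j)<\infty$. By Lemma 2.2 the sequence is Cauchy. Let $y\in K_\eta$ be its limit.

The term $i=j$ in the definition of $M_j$ gives

$$-\eta>\phi(y_{j+1},c)-\phi(y_j,c)+2\langle y_{j+1}-u_j,v_j\rangle.$$

Therefore, for large $j$,

$$\langle u_j-y_{j+1},v_j\rangle\ge\eta/4.\tag{2.5}$$

Both rules satisfy $\langle y_j-u_j,v_j\rangle\ge0$, so for large $j$ we also have

$$\langle y_j-y_{j+1},v_j\rangle\ge\eta/4.\tag{2.6}$$

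Under Rule V, the sequence $v_j=Sy_j$ converges weakly and is therefore bounded. This contradicts (2.6).

Now consider Rule E, and let $\tau_j$ be the parameter used at step $j$. By (2.1) and (2.5), for large $j$,

$$\phi(u_j,y_j)+\eta\tau_j/2\le\phi(y_{j+1},y_j).$$

It follows that $u_j\to y$ and $\sum\tau_j<\infty$. Since $\{\tau_j\}$ is a tail of $\{t_k\}$, this contradicts (C4). It remains to treat the other three conditions.

*Case* (C1). By Lemma 2.5 there is $\delta>0$ such that $b_j=a+\delta(a-y_{j+1})\in K$ for all $j$. Write $y_j=(1-\eta)z_j+\eta a$ with $z_j\in K$. Choose $\kappa>0$ so small that $(1+\kappa)(1-\eta)+\kappa/\delta\le1$. The point $w_j=y_j+\kappa(y_j-y_{j+1})$ satisfies

$$w_j-a=(1+\kappa)(1-\eta)(z_j-a)+\frac\kappa\delta(b_j-a),$$

so $w_j\in K$. Moreover $w_j\to y$. By (2.3) and (2.6), for large $j$,

$$\Theta(u_j,w_j)\ge\langle y_j-u_j,v_j\rangle+\kappa\langle y_j-y_{j+1},v_j\rangle\ge\kappa\eta/4.$$

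This contradicts (C1).

*Case* (C2). We use the classical local boundedness argument; cf. [20]. Let $Y$ be the closed linear span of $K-K$, and let $\nu_j$ be the norm of the restriction of $v_j$ to $Y$. Since $y\in K_\eta$, we have $y+h\in K$ for all $h$ in some ball of $Y$ about the origin. For such $h$, (2.3) gives

$$\langle h,v_j\rangle\le-\Theta(y+h,u_j)+\nu_j\|u_j-y\|.$$

The first term on the right is bounded above in $j$, by lower semicontinuity. Hence the functionals $v_j/(1+\nu_j\|u_j-y\|)$ are pointwise bounded on $Y$. By the uniform boundedness principle, $\nu_j\le C(1+\nu_j\|u_j-y\|)$ for some $C$. As $u_j\to y$, the sequence $\{\nu_j\}$ is bounded. This contradicts (2.6).

*Case* (C3). Let $L$ be the constant at $y$. For large $j$, (2.3) gives

$$\tau_j\|v_j\|^2=\langle y_j-u_j,v_j\rangle\le L\|y_j-u_j\|=L\tau_j\|v_j\|.$$

So $\{v_j\}$ is bounded, which again contradicts (2.6). □

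The next lemma extracts the information contained in the stopping test. The parameters $t_k$ play no part in it.

**Lemma 2.7.** *Fix one of the two rules, with associated bifunction $F$. Let $\{x_n\}\subset K$ be bounded, with $x_{n+1}-x_n\to0$, and let $\eta_n\to0$. Suppose that for all large $n$, Procedure 2.1 with centre $x_n$ and tolerance $\eta_n$ returns a set containing $x_{n+1}$. Then every weak cluster point $p$ of $\{x_n\}$ satisfies $F(p,w)\ge0$ for all $w\in K$.*

*Proof.* Fix $w\in K$ and put $s_n=(\eta_n+\|x_{n+1}-x_n\|)^{1/2}$. For large $n$ we have $0<s_n<1$, and we define

$$z_n=(1-\eta_n)\big((1-s_n)x_{n+1}+s_nw\big)+\eta_na\in K_{\eta_n}.$$

Then $\|z_n-x_n\|=O(s_n)$. By (2.2) and the uniform continuity of $J$ on bounded sets, $\phi(z_n,x_n)=o(s_n)$.

By the stopping test, the last function $M_j$ of the $n$th run is at least $-\eta_n$ at $z_n$. So one of the triples $(y_i,u_i,v_i)$ of that run, which we call $(y^n,u^n,v^n)$, satisfies

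$$\phi(y^n,x_n)-2\langle z_n-u^n,v^n\rangle\le\phi(z_n,x_n)+\eta_n=o(s_n).$$

We expand $z_n$, use $\langle x_{n+1}-u^n,v^n\rangle\le0$, and apply (2.3) at $w$ and at $a$. This gives

$$\phi(y^n,x_n)+2(1-\eta_n)s_nF(w,u^n)+2\eta_nF(a,u^n)\le o(s_n).\tag{2.7}$$

By (2.4),

$$\phi(x_{n+1},u^n)\le\phi(x_{n+1},y^n),\tag{2.8}$$

and hence $\|u^n\|\le\|y^n\|+2\|x_{n+1}\|$.

The convex lower semicontinuous functions $F(w,\cdot)$ and $F(a,\cdot)$ have continuous affine minorants. So (2.7) implies, for some constant $C$,

$$(\|y^n\|-\|x_n\|)^2\le\phi(y^n,x_n)\le Cs_n(1+\|y^n\|).$$

Thus $\{y^n\}$ and $\{u^n\}$ are bounded, and $y^n-x_n\to0$ by Lemma 2.2. The right side of (2.8) then tends to $0$, and so $u^n-x_n\to0$.

Finally, divide (2.7) by $s_n$. Since $\eta_n\le s_n^2$ and $F(a,u^n)$ is bounded below, we get $\limsup F(w,u^n)\le0$. The function $F(w,\cdot)$ is weakly lower semicontinuous, so $F(w,p)\le0$. As $w$ was arbitrary, Lemma 2.4(ii) completes the proof. □

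## 3 Main results

**Theorem 3.1.** *Let $K$ be a nonempty closed convex subset of a uniformly convex and uniformly smooth Banach space $X$. Let $\Theta$ satisfy Assumption 2.1, let $S:K\to X^*$ be monotone and demicontinuous, and let $T:K\to K$ be relatively nonexpansive, with $\Gamma\ne\emptyset$. Let $a\in K$ and $\{t_k\}\subset(0,\infty)$, and suppose that one of* (C1)–(C4) *holds. Take $\eta_n\in(0,1)$ with $\eta_n\to0$, and let $x_0=x\in K$.*

*Given $x_n$, let $H_n^E$ and $H_n^V$ be the sets returned by Procedure 2.1 under Rules E and V, with centre $x_n$ and tolerance $\eta_n$. Put*

$$\begin{aligned}
P_n&=\{z\in H_n^E\cap H_n^V:\phi(z,Tx_n)\le\phi(z,x_n)\},\\
Q_n&=\{z\in K:\langle x_n-z,Jx-Jx_n\rangle\ge0\},\\
x_{n+1}&=\Pi_{P_n\cap Q_n}x.
\end{aligned}\tag{3.1}$$

*Then every step is well defined and finite, and $\{x_n\}$ converges strongly to $\Pi_\Gamma x$. Under* (C1), (C2) *or* (C3), *this holds for every positive sequence $\{t_k\}$.*

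The terms of $\{t_k\}$ are used once each, in their given order, over the whole course of the algorithm.

*Proof.* By Lemmas 2.3 and 2.4, $\Gamma$ is closed and convex. Put $x^\dagger=\Pi_\Gamma x$. Each run of the procedure is finite by Theorem 2.1. The sets $P_n$ and $Q_n$ are cut out of $K$ by continuous affine inequalities, so they are closed and convex.

By (2.3) and the definition of $T$, we have $\Gamma\subset P_n$. Also $Q_0=K$. If $\Gamma\subset Q_n$, then $x_{n+1}$ is defined, and Lemma 2.1 gives $\Gamma\subset P_n\cap Q_n\subset Q_{n+1}$. By induction the sequence is well defined.

By Lemma 2.1, $x_n=\Pi_{Q_n}x$. Writing $d_n=\phi(x_n,x)$, we obtain

$$\phi(x^\dagger,x_n)\le\phi(x^\dagger,x)-d_n,\qquad\phi(x_{n+1},x_n)\le d_{n+1}-d_n.\tag{3.2}$$

So $\{x_n\}$ is bounded, $\{d_n\}$ is nondecreasing with a finite limit $d$, and $x_{n+1}-x_n\to0$. Since $x_{n+1}\in P_n$, we also have $\phi(x_{n+1},Tx_n)\to0$. Lemma 2.2 then gives $x_n-Tx_n\to0$.

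Let $p$ be the weak limit of a subsequence of $\{x_n\}$. Then $p\in\operatorname{Fix}(T)$. Lemma 2.7, applied to each of the two rules, shows that $p$ solves (1.1) and (1.2). Thus $p\in\Gamma$, and weak lower semicontinuity gives

$$\phi(x^\dagger,x)\le\phi(p,x)\le d.$$

By (3.2), $\phi(x^\dagger,x_n)\to0$. Hence $x_n\to x^\dagger$. □

We next show that the intrinsic core is needed by every method that relies on resolvents. Given $K$ and $\{t_k\}$, a *resolvent method* is a deterministic rule of the following kind. At step $k=0,1,\dots$ it chooses $y_k\in X$ as a function of $u_0,\dots,u_{k-1}$. It then receives $u_k=\Upsilon_{t_k}y_k$ and outputs $\hat x_k\in X$ as a function of $u_0,\dots,u_k$. These functions are arbitrary. They may depend on $K$ and on the whole sequence $\{t_k\}$, but not on $\Theta$.

**Theorem 3.2.** *For a nonempty closed convex subset $K$ of a uniformly convex and uniformly smooth Banach space, the following are equivalent.*

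(i) $\operatorname{icr}K\ne\emptyset$.

(ii) *For every positive sequence $\{t_k\}$, some resolvent method converges strongly to a solution of* (1.1) *whenever $\Theta$ is continuous, satisfies Assumption 2.1, and* (1.1) *is solvable.*

(iii) *For every positive sequence $\{t_k\}$, some resolvent method converges weakly to a minimizer of $f$ whenever $\Theta(u,z)=f(z)-f(u)$, where $f:K\to\mathbf R$ is continuous, convex and attains its minimum.*

*Proof.* To obtain (ii) from (i), apply Theorem 3.1 under (C1) with $S=0$ and $T=I$, and output the latest iterate $x_n$ after each resolvent call. Clearly (ii) implies (iii). We now assume $\operatorname{icr}K=\emptyset$ and disprove (iii).

*Step 1: choice of the parameters.* The set $K$ is not a singleton, so we can fix distinct $b_0,b_1\in K$. Put

$$D=\|b_1-b_0\|,\quad r(z)=\frac{\|z-b_0\|}D,\quad B=\{z\in K:r(z)\le4\},\quad B'=\{z\in K:r(z)\le5\}.$$

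Let $L_k$ be given by Lemma 2.6 for $\varepsilon_k=2^{-k-2}$ and $N_k=2^{k+10}$. We enlarge these constants so that $100/D\le L_0\le L_1\le\cdots$.

Suppose that $\Theta(u,z)=f(z)-f(u)$ with $f$ convex and $2L_k$-Lipschitz. Let $y\in X$, $u=\Upsilon_ty$ and $w=\Pi_Ky$. Adding the inequalities in Lemmas 2.1 and 2.4(i), we get

$$\langle w-u,Jw-Ju\rangle\le t\big(f(w)-f(u)\big).\tag{3.3}$$

If $u\in B$ and $2L_kt\le1$, then (2.2) and (3.3) give $(\|w\|-\|u\|)^2\le\|w\|+\|u\|$. So $w$ lies in a fixed bounded set. Consequently $\phi(u,w)\le CL_kt$, with $C$ independent of $f$, $y$ and $t$. By Lemma 2.2 we can choose $t_k>0$ so that, for all such $f$ and all $y\in X$,

$$\Upsilon_{t_k}y\in B\ \Longrightarrow\ \|\Upsilon_{t_k}y-\Pi_Ky\|\le\varepsilon_k/L_k.\tag{3.4}$$

This fixes $\{t_k\}$. Let an arbitrary resolvent method for this sequence be given.

*Step 2: the answers given to the method.* By the Hahn–Banach theorem there is a $(1/D)$-Lipschitz affine function $s$ on $X$ with $s(b_0)=0$ and $s(b_1)=1$. Then $|s|\le r$. Put $\psi_m=s$ for even $m$ and $\psi_m=1-s$ for odd $m$. Let $h=100(r-2)$ and $m_0=0$.

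At step $k$, the integer $m_k$ is known and the method chooses $y_k$. Put $w_k=\Pi_Ky_k$ if this point lies in $B$, and $w_k=b_0$ otherwise. Lemma 2.6 provides $z_k\in B'$ and an $L_k$-Lipschitz affine function $\rho_k$ with

$$\rho_k\ge0\ \text{ on }K,\qquad\rho_k(w_k)=\varepsilon_k,\qquad\rho_k(z_k)\ge N_k.$$

Define

$$g_k=2^{-k}+2^{-m_k}(15+\psi_{m_k}),\qquad f_k=\max\{h,\ g_0-\rho_0,\ \dots,\ g_k-\rho_k\}.$$

The function $f_k$ is convex and $2L_k$-Lipschitz. We answer with the point $u_k$ given by the resolvent of $f_k(z)-f_k(u)$ at $y_k$, with parameter $t_k$. The method then outputs $\hat x_k$. We set $m_{k+1}=m_k+1$ if $\psi_{m_k}(\hat x_k)<1/3$, and $m_{k+1}=m_k$ otherwise.

*Step 3: one continuous function produces all these answers.* The functions $g_k$ converge, uniformly on bounded sets, to an affine function $g$. We have $g=0$ if $m_k\to\infty$, and $g=2^{-m}(15+\psi_m)$ if $m_k=m$ for large $k$. Since $|\psi_m|\le5$ on $B$,

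$$0\le g\le g_{k+1}\le g_k-2^{-k-1},\qquad g_k\le21\qquad\text{on }B.\tag{3.5}$$

Define the convex function $f=\max\{g,\sup_kf_k\}$ on $K$. Where $r\ge3$, we have $g_k\le17+r\le h$ for all $k$. Together with $\rho_k\ge0$ and (3.5), this gives

$$f=f_k=h\quad\text{on }K\cap\{r\ge3\},\tag{3.6}$$

$$\max\{f_k,g\}\le f\le\max\{f_k,g_{k+1}\}\quad\text{on }B.\tag{3.7}$$

By (3.7), $f$ is a uniform limit of continuous functions on $B$. The two closed sets in (3.6) and (3.7) cover $K$, so $f$ is finite and continuous on $K$. Since $f\ge h$, it is coercive and attains its minimum.

We claim that $f(u_k)=f_k(u_k)$. If $r(u_k)\ge3$, this is (3.6). If $r(u_k)<3$, then (3.4) and $\varepsilon_k/L_k\le D$ show that $\Pi_Ky_k\in B$. Hence $w_k=\Pi_Ky_k$, and (3.4) gives $\rho_k(u_k)\le2\varepsilon_k=2^{-k-1}$. By (3.5),

$$f_k(u_k)\ge g_k(u_k)-2^{-k-1}\ge g_{k+1}(u_k),$$

and the claim follows from (3.7).

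Since $f\ge f_k$, we have $f(z)-f(u_k)\ge f_k(z)-f_k(u_k)$ for all $z\in K$. By the uniqueness in Lemma 2.4(i), $u_k=\Upsilon_{t_k}y_k$ for $\Theta(u,z)=f(z)-f(u)$. So $\{\hat x_k\}$ is the output of the method on this problem.

*Step 4: the method fails on $f$.* If $m_k\to\infty$, then each of the inequalities $s(\hat x_k)<1/3$ and $s(\hat x_k)>2/3$ holds infinitely often. In this case $\{\hat x_k\}$ does not converge weakly.

Otherwise $m_k=m$ and $\psi_m(\hat x_k)\ge1/3$ for all large $k$. Let $i\in\{0,1\}$ have the parity of $m$, so that $\psi_m(b_i)=0$. Put

$$\bar z=\sum_{k\ge0}2^{-k-1}z_k\in B',\qquad q=\tfrac{23}{24}b_i+\tfrac1{24}\bar z\in K.$$

Then $r(q)\le2$ and $\psi_m(q)\le6/24=1/4$. Since $\rho_k\ge0$ on $K$,

$$\rho_k(q)\ge\frac{2^{-k-1}N_k}{24}>21\ge g_k(q)\quad\text{for every }k.$$

Also $h(q)\le0\le g(q)$. Hence $f(q)=g(q)$.

Every minimizer $z$ of $f$ now satisfies $g(z)\le f(z)\le f(q)=g(q)$, and so $\psi_m(z)\le1/4$. Any weak limit of $\{\hat x_k\}$ has $\psi_m\ge1/3$ and is therefore not a minimizer. Thus (iii) fails. □

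The bifunction constructed in this proof, with $\xi=0$, satisfies all the hypotheses of [1] listed in Remark 2.1. So do those in the next example, which shows that the second requirement in (C1) cannot simply be omitted.

**Example 3.1.** In the Hilbert sum $\mathbf R\oplus\ell^2\oplus\ell^2\oplus\cdots$, let

$$K=\{(s,\zeta_0,\zeta_1,\dots):|s|\le1,\ \|\zeta_k\|\le2^{-k}\text{ for all }k\},\qquad t_k=8^{-k-1}.$$

The set $K$ is symmetric, so $0\in\operatorname{icr}K$.

When a resolvent method chooses $y_k$, take a unit vector $e_k\in\ell^2$ orthogonal to the $\zeta_k$-components of $\Pi_Ky_k,u_0,\dots,u_{k-1}$. Put $\rho_k=2^k\langle\zeta_k,e_k\rangle$, and answer with the resolvent point $u_k$ of $f_k=\max_{i\le k}(2^{-i-1}-\rho_i)$. This function is $2^k$-Lipschitz, so (3.3) gives $\|u_k-\Pi_Ky_k\|\le2^kt_k$. Hence $\rho_k(u_k)\le2^{-k-2}$ and $f_k(u_k)\ge2^{-k-2}$, while $\rho_i(u_k)=0$ for $i>k$.

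The two functions

$$f^\pm=\max\Big\{\sup_kf_k,\ \frac{-1\pm s}4\Big\}$$

are bounded, convex and lower semicontinuous on $K$. Both dominate $f_k$ and agree with it at $u_k$. The method therefore produces the same output for both. Each has minimum $-1/2$, attained at $s=\mp1$, $\zeta_k=2^{-k}e_k$, and every minimizer of $f^\pm$ has $s=\mp1$. So the method fails on at least one of them.

We close with two consequences.

**Corollary 3.1.** *Let $X$, $K$, $S$, $G$, $\xi$ and $T$ satisfy the hypotheses of* [1, Theorem 3.1]. *That is, $X$ is 2-uniformly convex and uniformly smooth, $S$ is inverse strongly monotone, $G$ and $\xi$ are as in Remark 2.1, $T$ is relatively nonexpansive, and $\Gamma\ne\emptyset$. Suppose that either $a\in\operatorname{ri}K$, or $a\in\operatorname{icr}K$ and $G$ is continuous. Then* (3.1) *converges strongly to $\Pi_\Gamma x$ for every positive sequence $\{t_k\}$.*

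*Proof.* An inverse strongly monotone mapping is monotone and Lipschitz continuous. Apply Remark 2.1 and Theorem 3.1 under (C2) or (C1). □

**Corollary 3.2.** *Let $1<p<\infty$. Statements* (ii) *and* (iii) *of Theorem 3.2 hold for every order interval $\{z:\alpha\le z\le\beta\}$ with $\alpha\le\beta$ in $L^p$. They fail for the positive cone of $\ell^p$.*

*Proof.* The interval is symmetric about $(\alpha+\beta)/2$, so this point lies in its intrinsic core. For any $a\ge0$ in $\ell^p$, choose distinct indices $i_m$, $m\ge1$, with $a_{i_m}\le4^{-m}$. Let $z$ have coordinates $2^{-m}$ at $i_m$ and $0$ elsewhere. For every $\delta>0$, the point $a+\delta(a-z)$ has a negative coordinate. So the cone has empty intrinsic core. □

## 4 Conclusion

In uniformly convex and uniformly smooth spaces, deterministic resolvent methods can solve all solvable continuous monotone equilibrium problems on $K$, for every prescribed positive parameter sequence, exactly when $K$ has nonempty intrinsic core. On such sets, the hybrid method (3.1) also handles a monotone demicontinuous variational inequality and a relatively nonexpansive mapping. It converges strongly to the generalized projection of the starting point onto the common solution set. When $K$ has nonempty relative interior, Assumption 2.1 alone suffices for the bifunction. The price, compared with the scheme of [1], is an inner cutting plane loop. We have proved that this loop is finite, but we give no bound on its length.
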